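# Lifted VGB for Masked Diffusion Models: An $n^{3/2}$ Lower Bound and a Matching Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-guided backtracking (VGB) samples a reward-tilted distribution even when its process verifier is wrong by a constant factor $\kappa$. Jeon, Vuong and Tao [1] bound the cost of its any-order version, AOAR-VGB, by roughly $n^2$ single-token moves on sequences of length $n$. Their momentum lift reaches a full sequence in $O(n)$ moves when $\kappa=1+O(1/n)$. We determine how much lifting can gain at any fixed $\kappa>1$. For polynomial vocabularies of size at least $n$, every lift implemented from local verifier values needs $\Omega(n^{3/2})$ moves in the worst case, even with unlimited memory. We construct a lift that needs only $O(n^{3/2}\sqrt{\log n})$ moves. The two bounds agree within a factor $O(\sqrt{\log n})$ for all larger vocabularies too. Even binary vocabularies require $\widetilde\Omega(n^{4/3})$ moves.

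## 1 Introduction

A process verifier estimates the reward that a partial sequence will eventually earn. Its errors can compound over a long generation. The backtracking walk of Sinclair and Jerrum [2], brought to reward-guided generation by Rohatgi et al. [3], prevents this at a cost quadratic in the sequence length.

Jeon, Vuong and Tao [1] move this walk from the prefix tree to the masked-state graph, where any position may be unmasked or remasked. They obtain a spectral gap of $\Omega(\kappa^{-4}n^{-2})$ for the balanced single-token chain, AOAR-VGB. They then *lift* the chain by adding one bit of momentum, which preserves the stationary law of the masked state. The lift reaches a full sequence in linear time, but this guarantee assumes $\kappa=1+O(1/n)$.

Could a better lift, with more memory, be both linear-time and tolerant of constant error? On the prefix tree, no algorithm beats the quadratic bound by more than logarithmic factors [4]. That result does not transfer to the masked-state graph. There a walk can change an early token while keeping later ones, and every step reveals verifier values for all positions.

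We show that the answer is no, although the quadratic bound can be beaten. The table gives the worst-case cost of the best lift, for fixed $\kappa>1$ and small constant total variation error.

| Vocabulary size $q$ | Lower bound | Upper bound |
|---|---|---|
| $2\le q<n$ | $n^{4/3}/(\log n)^{1/3}$ | $n^{3/2}\sqrt{\log n}$ |
| $n\le q\le e^n$ | $n^{3/2}\sqrt{\log q/\log n}$ | $n^{3/2}\sqrt{\log q}$ |
| $q\ge n^n$ | $n^2$ | $n^2$ |

**Contributions.**

- We prove the lower bounds for every *warm* local sampler, meaning one that visits no state with probability more than polynomially above its stationary mass. This class includes every locally implementable lift run for polynomial time. The sampler may know the whole reference model.
- We show that averaging the guided logits over a window of past steps reduces the KL error of a forward pass to $O(\sqrt{n\log(nq)})$. The verifier's bounded errors may be adversarial.
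- We use this average to build AOAR-VGB-Memory, a lift with exactly the stationary edge flows of AOAR-VGB that attains the upper bounds.

## 2 Other related works

Lifts of general Markov chains were formalized by Chen, Lovász and Pak [5]. Hayes and Sinclair [6] lift the prefix-tree walk and obtain a speedup when the verifier error is $o(1)$. The closest lower bound to ours is that of Golowich, Moitra and Rohatgi [4]: at constant error, the binary prefix tree requires $\Omega(n^2/\log^2n)$ queries. Golowich et al. [7] analyze particle filters and relate them to VGB. We borrow their outer rejection step. Splitting and pruning to keep weights bounded is the idea behind Grassberger's pruned-enriched method [8].

With exact any-order marginals, Anari, Gao and Rubinstein [9] and Anari et al. [10] sample in sublinearly many parallel rounds. Both use the pinning lemma [11, 12], and the scale $\sqrt{n\log q}$ appears in [10]. Our entropy telescoping follows [9]. Our binary construction adapts their blocks with staggered rates, and our nested boxes are a hierarchical relative of the random subcube model [13]. Those works do not address the number of local moves under constant-factor error.

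## 3 Preliminaries

We use the notation of [1] and omit the conditioning context. Throughout, $\kappa>1$ is fixed and $n$ is sufficiently large in terms of $\kappa$. Positive constants $c,C$ depend only on $\kappa$ and may change between occurrences. Logarithms are natural.

**Masked-state graph.** Let $|\mathcal V|=q\ge2$ and $\mathcal Z=(\mathcal V\cup\{\mathtt{mask}\})^n$. A state $z$ has revealed set $R(z)$ and depth $k(z)=|R(z)|$. A *token* $x=(i,a)$ is a position together with a symbol. Revealing it at a masked position gives the child $z+x$ of the parent $z$. Parents and children are neighbors. The root $\varnothing$ is fully masked, and the leaves are the full sequences.

**Reward-tilted sampling.** A reference law $\pi_{\rm ref}$ on $\mathcal V^n$ and a reward $\tau\ge0$ define the target $\pi^\star=\pi_{\rm ref}\tau/Z$, with $Z>0$. For a law $\pi$, let $\pi(z)$ be the probability of agreeing with $z$. The value of a state is $V^\star(z)=\mathbb E_{\pi_{\rm ref}}[\tau(Y)\mid Y\text{ agrees with }z]$.

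**Assumption 3.1.** Whenever $\pi_{\rm ref}(z)>0$, the verifier satisfies $\kappa^{-1}V^\star(z)\le\widehat V(z)\le\kappa V^\star(z)$. On leaves, $\widehat V=\tau$.

An *instance* is a triple $(\pi_{\rm ref},\tau,\widehat V)$ satisfying this assumption. We set $\tau$ and $\widehat V$ to zero where the reference mass is zero, and write

$$\widehat U(z)=\pi_{\rm ref}(z)\widehat V(z),\qquad \bar\mu(z)=\pi^\star(z)\Big/\binom n{k(z)}.$$

At each depth, $\bar\mu$ is the law of a target sample with a uniformly random set of positions revealed.

**AOAR-VGB.** We consider the balanced chain, which is the case $\lambda=0$ of [1]. It is the random walk with edge weights

$$f(z,z+x)=\widehat U(z+x)\Big/\binom{n-1}{k(z)}.$$

With exact values, the edges from a non-leaf $z$ to its children have total weight $nZ\bar\mu(z)$. So do the edges from a non-root $z$ to its parents. Hence the weighted degree and the stationary law $\mu$ satisfy

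$$\deg(z)\le2\kappa nZ\bar\mu(z),\qquad \frac{\bar\mu(z)}{2\kappa^2n}\le\mu(z)\le\frac{\kappa^2\bar\mu(z)}n.\tag{1}$$

**Definition 3.1 (Local sampler).** A local sampler is a randomized algorithm that knows $\kappa$ and all of $\pi_{\rm ref}$, and starts at the root. In one *move* it visits a neighbor of any previously visited state. At each visited state it reads $\widehat V$ there and at all neighbors. Memory and computation are free. It returns a visited leaf or a failure symbol.

The sampler has *error* $\delta$ if its output law is within total variation distance $\delta$ of $\pi^\star$ on every instance. It is *$K$-warm* if $\mathbb P[z\text{ is visited}]\le K\bar\mu(z)$ for every instance and every $z$.

**Definition 3.2 (Lift).** A lift is a Markov chain on a countable space, with a stationary law $\widetilde\mu$ and a projection to $\mathcal Z$. The projection maps $\widetilde\mu$ to $\mu$, and maps each transition to an edge or a hold. The chain starts above the root, from a law bounded by $n^2\widetilde\mu$. A *lifted sampler* is a local sampler that, on every instance, follows the projection of a lift until it chooses to stop.

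AOAR-VGB and its momentum version are lifts. By stationarity and (1),

$$\text{a lifted sampler that stops within }t\text{ steps is }\kappa^2n(t+1)\text{-warm}.\tag{2}$$

**Our goal** is to find the smallest worst-case expected cost of a lifted sampler.

## 4 Methods and Theoretical Guarantees

### 4.1 Lower bound for warm samplers

**Theorem 4.1.** There is $\delta_0=\delta_0(\kappa)>0$ with the following property. For $1\le K\le e^n$, every $K$-warm local sampler with error $\delta_0$ makes, on some instance, an expected number of moves at least

$$c\,n\min\left\{n,\sqrt{\frac{n\log q}{\log(Kn)}}\right\}\quad\text{if }q\ge n,\qquad\qquad \frac{c\,n^{4/3}}{(\log(Kn))^{1/3}}\quad\text{if }q\ge2.$$

The exponents $3/2$ and $4/3$ thus persist even for $K=\exp(n^{o(1)})$.

**Proof sketch.** The reference model chooses a path in a tree of $L$ nested product sets. Each level forbids a few random symbols at every position. Every revealed token then reduces the expected number of competing branches by the same factor, which makes the decoding thresholds sharp. We place them $b\approx n/L$ depths apart. Separating them shrinks the alphabet by a factor of about $(Kn)^{C/b}$ per level, so $L^2\approx n\log q/\log(Kn)$ fits.

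The reward multiplies random labels along the path. Their mean is $1\pm c/L$, and the sign changes the target by a constant. Detecting the sign takes $\Omega(L^2)$ labels. A warm sampler must cross a band of $b$ depths for each new label, so it needs $\Omega(L^2b)=\Omega(nL)$ moves. Appendix A gives the proof.

### 4.2 Formulation of AOAR-VGB-Memory

A *history* $h=(x_1,\dots,x_t)$ lists tokens in the order revealed and determines states $z_0=\varnothing,\dots,z_t$. We consider only histories with $\pi^\star(z_t)>0$. For a token $x$ at a masked position, define

$$p_t(x)=\frac{\pi^\star(z_t+x)}{(n-t)\,\pi^\star(z_t)},\qquad g_t(x)=\frac{\widehat U(z_t+x)}{(n-t)\,\widehat U(z_t)}.$$

Here $p_t$ is the unknown ideal law of the next token. The scores $g_t$ use the same model and verifier calls as one step of AOAR-VGB.

**Definition 4.1 (Averaged proposal).** Let $\alpha=\log\kappa$ and $b=\max\{1,\lfloor\sqrt{n/\log(nq)}\rfloor\}$. For $t<b-1$, let $\nu_t\propto g_t$. Otherwise define, on the support of $g_t$,

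$$\nu_t(x)\ \propto\ g_t(x)\exp\left(\frac1b\sum_{s=t-b+1}^{t}\operatorname{clip}_{[-4\alpha,4\alpha]}\log\frac{g_s(x)}{g_t(x)}\right).$$

Without the clipping, this is the softmax of the last $b$ guided logits, averaged.

Let $\Gamma=e\kappa^2$ and $\Gamma'=\kappa^{14}\Gamma$. Write $\operatorname{Round}(m)$ for an independent random element of $\{\lfloor m\rfloor,\lceil m\rceil\}$ with mean $m$.

**Definition 4.2 (AOAR-VGB-Memory).** The chain performs independent *excursions*, each a call to $\operatorname{Explore}$ with the empty history and weight $1$. For a history $h$ of length $t$, the call $\operatorname{Explore}(h,w)$ does the following.

1. If $t=n$, record the leaf $z_n$ with weight $w$ and return.
2. Draw $x\sim\nu_t$. Set $w'=w\,g_t(x)/\nu_t(x)$, $\ w''=\operatorname{clip}_{[1/\Gamma,\Gamma]}w'$ and $m=w'/w''$.
3. Unmask $x$, make $N=\operatorname{Round}(m)$ independent calls to $\operatorname{Explore}(hx,w'')$, and remask $x$.
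4. Unmask and remask $x$ a further $\operatorname{Round}(\Gamma'w')-1$ times.

Step 4 serves only to match the edge flows of AOAR-VGB.

### 4.3 Stationary distribution and sampling time

**Theorem 4.2.** AOAR-VGB-Memory, with its call stack as its state, is a lift of AOAR-VGB. Its projected stationary flow along every directed edge equals that of AOAR-VGB.

Set

$$D=\min\{n,\sqrt{n\log(nq)}\}.$$

Let $\Pi$ be the law of the history obtained by revealing $Y\sim\pi^\star$ in uniformly random order. Its transition laws are the $p_t$.

**Proposition 4.1.** Let $\Delta_t=\log(p_t/\nu_t)$ and $d_t=\mathrm{KL}(p_t\|\nu_t)$. Then $|\Delta_t|\le12\alpha$, and every history $h$ of length $t_0$ satisfies

$$\sum_{t=t_0}^{n-1}\mathbb E_\Pi[d_t\mid h]\le CD.$$

By the chain rule, one forward pass with these proposals has $\mathrm{KL}(\pi^\star\|\text{output})\le CD$. Backtracking removes the remaining error.

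Let $W$ be the total weight recorded in an excursion. For a threshold $\overline W$, stop after that excursion with probability $\min\{1,W/\overline W\}$. On stopping, return one of its recorded leaves with probability proportional to weight.

**Theorem 4.3.** Let $0<\delta\le1/2$. For a suitable $\overline W=\Theta(D\log(1/\delta))$ that does not depend on the instance, this lifted sampler has error $\delta$ and makes at most $CnD\log(1/\delta)$ moves in expectation. It is $CD\log(1/\delta)$-warm.

**Proof sketch.** The verifier's log-error is a bounded function of the *set* of revealed tokens. It cannot tell the candidate token from those already revealed. This symmetry prevents it from favoring the same candidates for long. For independent tokens, averaging over $b$ steps reduces the variance of its error across candidates to $O(1/b)$.

Dependence and outdated logits add $O(b\log(nq))$ in total, by the pinning lemma. Balancing this against $n/b$ gives $D$. Each excursion costs $O(n)$ moves in expectation, and its weight has an exponential tail at scale $D$. Appendices B and C give the proofs.

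**Corollary 4.1 (Optimal lifting).** Let $T^\star(n,q)$ be the infimum of the worst-case expected number of steps over lifted samplers with error $\delta_0/2$. For $q\ge n$,

$$c\,n\min\left\{n,\sqrt{\frac{n\log q}{\log n}}\right\}\ \le\ T^\star(n,q)\ \le\ Cn\min\{n,\sqrt{n\log q}\}.$$

For every $q\ge2$, we have $c\,n^{4/3}/(\log n)^{1/3}\le T^\star(n,q)\le CnD$.

*Proof.* Theorem 4.3 gives the upper bounds. Suppose a lifted sampler has cost $T\le n^2$, and make it fail after $\lceil2T/\delta_0\rceil$ steps. By Markov's inequality its error is at most $\delta_0$. By (2) it is $n^4$-warm, so Theorem 4.1 applies. ∎

**Remark 4.1 (Role of local information).** If $V^\star$ were available, we could take $\nu_t=p_t$ in Definition 4.2. No weight would be clipped, and one excursion would give an exact sample in $O(n)$ moves. Linear-time lifts therefore exist on every instance. Theorem 4.1 shows that they cannot always be implemented from local values of $\widehat V$.

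## 5 Conclusion and Future Work

For polynomial vocabularies of size at least $n$ and constant verifier error, lifting improves the exponent in the guarantee of [1] from $2$ to $3/2$, and no further. Together with [4], the upper bound also shows that any-order values allow a polynomial speedup that prefix values do not.

Our lower bound uses warmness essentially. It does not cover samplers that seek out very unlikely states or make large block moves. We also do not analyze the gated chains with $\lambda>0$. For binary vocabularies, the optimal exponent remains between $4/3$ and $3/2$. We have not optimized the dependence on $\kappa$ or tested the sampler empirically.

## Appendix A. Lower Bound for Warm Samplers

### A.1 Setup and Notation

Set $\Lambda=\log(Kn)\in[\log n,2n]$, $\ \sigma=\min\{1,\log\kappa\}/9$ and $\delta_0=\sigma/100$. By using only part of the vocabulary, we may assume $\log q\le n^2$. This changes the claimed bound by at most a factor of two. For the two parts of Theorem 4.1, take respectively

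$$L=\left\lfloor\tfrac1{40}\min\{n,\sqrt{n\log q/\Lambda}\}\right\rfloor,\qquad L=\left\lfloor\tfrac1{40}(n/\Lambda)^{1/3}\right\rfloor.$$

Reaching a leaf takes $n$ moves, which settles the case $L<2$. We assume $L\ge2$ and prove the bound $cnL$. Put $b=\lfloor n/(L+2)\rfloor$, so that $b\ge n/(4L)\ge10$.

A *box* is a set $\prod_{i=2}^nA_i$ with $A_i\subseteq\mathcal V$. A *design* consists of a root box, sets $S_1,\dots,S_L\subseteq\{2,\dots,n\}$ and ratios $\rho_j\in(0,1)$. At level $j$, the side lengths indexed by $S_j$ are multiplied by $\rho_j$, and they must remain integers. Write $H_j=|S_j|\log(1/\rho_j)$.

A position set $R$, or a state with that revealed set, is *regular* if

$$\left|\frac{|R\cap S_j|}{|S_j|}-\frac{|R|}n\right|\le\frac b{2n}\qquad\text{for all }j.$$

**Lemma A.1 (Designs).** In both cases there is a design with $H_j\ge160\Lambda L$ for all $j$, such that a uniformly random set of any given size is irregular with probability at most $e^{-10\Lambda}$.

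*Proof.* In the first case let $t=320\Lambda L/n$, $\ q_L=1$ and $q_{j-1}=\lceil e^tq_j\rceil$. Then

$$q_0\le(L+1)e^{tL}\le\sqrt{q\log q}\cdot q^{1/5}\le q.$$

Take root sides of size $q_0$, $\ S_j=\{2,\dots,n\}$ and $\rho_j=q_j/q_{j-1}$. Then $H_j\ge(n-1)t\ge160\Lambda L$. Every set is regular, because the two densities differ by at most $1/n$.

In the second case take root sides $\{0,1\}$, $\ \rho_j=1/2$, and disjoint sets $S_j$ of size $\lfloor(n-1)/L\rfloor\ge n/(2L)$. The bound on $H_j$ follows from $n\ge40^3\Lambda L^3$. Hoeffding's inequality for sampling without replacement [14] bounds the probability of irregularity by

$$2L\exp\left(-2\cdot\frac n{2L}\cdot\frac1{(8L)^2}\right)\le2Le^{-1000\Lambda}.\qquad∎$$

### A.2 The Hard Instances

**The tree.** The root node carries the root box. Every node at level $j-1$ has $B_j=\lceil\exp(jbH_j/n)\rceil$ children. Each child replaces every side $A_i$ with $i\in S_j$ by a uniformly random subset of size $\rho_j|A_i|$. All these choices are independent. Nodes at level $L$ are *terminal*, and there are at most $2^L\exp(\sum_jH_j)\le2^Lq^n$ of them.

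A node is *compatible* with $z$ if $z_i\in A_i$ for all $i\in R(z)\setminus\{1\}$. Given the box of a compatible node at level $j-1$, its number of compatible children is binomial with mean $\beta_j(z)=B_j\rho_j^{|R(z)\cap S_j|}$. Since $H_jb/(2n)\ge20\Lambda$, every regular $z$ satisfies

$$\beta_j(z)\ge e^{20\Lambda}\ \text{ if }k(z)\le(j-1)b,\qquad \beta_j(z)\le2e^{-20\Lambda}\ \text{ if }k(z)\ge(j+1)b.\tag{3}$$

**The reference model.** Choose a uniform terminal node $v$, and let $(Y_2,\dots,Y_n)$ be uniform in its box. Independently, let $Y_1$ be uniform on $\{0,1\}$. All terminal boxes have the same side lengths. Hence, given that $Y$ agrees with $z$, the node $v$ is uniform among the compatible terminal nodes.

**The reward and verifier.** Fix a sign $\vartheta\in\{-1,1\}$. Give each non-root node an independent label $\xi\in\{1-\sigma,1+\sigma\}$ with mean $\bar\xi=1+\vartheta\sigma/L$.

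For $\pi_{\rm ref}(z)>0$, let $G_j(z)$ be the average, over compatible terminal nodes, of the product of the first $j$ labels on the path to that node. Define

$$V_j(z)=\begin{cases}1,&z_1=0,\\ G_j(z),&z_1=1,\\ (1+G_j(z))/2,&z_1=\mathtt{mask}.\end{cases}$$

Let $\tau=V_L$ on leaves. The tower property gives $V^\star=V_L$. Finally, put $J(k)=\max\{0,\min\{L,\lfloor k/b\rfloor-2\}\}$ and

$$\widehat V(z)=\begin{cases}V_{J(k(z))}(z),&z\text{ regular},\\ V^\star(z),&\text{otherwise}.\end{cases}$$

Since $J(n)=L$, the verifier is exact on leaves.

**Lemma A.2 (Uniform accuracy).** For either sign, with probability $1-o(1)$, Assumption 3.1 holds and

$$\vartheta\left(\pi^\star(Y_1=1)-\tfrac12\right)\ge\sigma/10.$$

*Proof.* Let $\gamma=\sigma/(8L)$. Consider a regular $z$, a level $j$ with $k(z)\le(j-1)b$, and a compatible node at level $j-1$. We require two estimates, each within a factor $e^{\pm\gamma}$: the node has $\beta_j(z)$ compatible children, and their labels sum to $\beta_j(z)\bar\xi$.

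By (3) and Chernoff's bound, this fails with probability at most $4\exp(-c\gamma^2n^{20})$. There are $\exp(O(n^3))$ pairs of a state and a node. So with probability $1-o(1)$ the estimates hold for all of them, and we assume this.

Fix a regular $z$ and a level $j_0$ such that $k(z)\le j_0b$ or $j_0=L$. Let $u$ be a compatible node at level $j_0$. Average the product of the labels below $u$ over its compatible terminal descendants. Applying the two estimates level by level shows that this average lies in

$$\bar\xi^{\,L-j_0}\,[e^{-\sigma/4},e^{\sigma/4}].\tag{4}$$

Take $j_0=\min\{J(k(z))+3,L\}$. At most three levels lie after $J(k(z))$ and up to $j_0$, and each contributes a factor within $e^{\pm2\sigma}$. Also $|\log\bar\xi|\le2\sigma/L$. Thus $G_L(z)/G_{J(k(z))}(z)$ lies within $e^{\pm9\sigma}$, which gives Assumption 3.1.

At the root, (4) with $j_0=0$ gives $\vartheta\log G_L(\varnothing)\ge3\sigma/4-\sigma/4=\sigma/2$. Since $\pi^\star(Y_1=1)=G_L(\varnothing)/(1+G_L(\varnothing))$, the stated bias is at least $\frac12\tanh(\sigma/4)\ge\sigma/10$. ∎

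### A.3 The Cost of Reading a Label

Call $z$ *sharp* if it is regular, has positive reference mass, and has exactly one compatible level-$j$ node $v_j(z)$ for every $1\le j\le L$ with $k(z)\ge(j+1)b$. Call $z$ *good* if it and all its parents are sharp and all its children are regular. Otherwise call it *bad*. These notions depend on the tree but not on the labels.

**Lemma A.3 (Bad states are rare).** For either sign, $\mathbb E\sum_{z\text{ bad}}\bar\mu(z)\le1/(Kn)$.

*Proof.* Draw the tree, a terminal node $v$ and $Y$ as in the reference model. Reveal a uniformly random set of $k$ positions to get $z$.

Suppose $z$ is regular but not sharp. Then for some $j$ with $k\ge(j+1)b$, a sibling of the level-$j$ ancestor of $v$ is compatible with $z$. Given their parent's box, these siblings' boxes are independent of $Y$. Lemma A.1 and (3) therefore give

$$\mathbb P[z\text{ is not sharp}]\le e^{-10\Lambda}+2Le^{-20\Lambda}\le2e^{-10\Lambda}.$$

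Deleting or adding a uniformly random position leaves the position set uniform for its size. A union bound over these positions gives $\mathbb P[z\text{ is bad}]\le2(2n+1)e^{-10\Lambda}$.

To pass to the target, note that $Z\ge1/2$. Given the tree, the expectation of $V^\star(z)$ over the labels is at most $e^\sigma$. So the expectation of $\pi^\star(z)$ over the labels is at most $2e^\sigma\pi_{\rm ref}(z)$. Summing over depths bounds the quantity in the lemma by $Cn^2(Kn)^{-10}$. ∎

**Lemma A.4 (Each label costs $b$ moves).** Given the tree, a run of $t$ moves that visits only good states can be simulated by reading at most $t/b$ labels.

*Proof.* Let $z$ be good. Every node compatible with a child of $z$ is compatible with $z$. Every node compatible with $z$ is compatible with each parent, and the parents are sharp. So the verifier values at $z$ and its neighbors depend only on the labels $\xi(v_j(z))$ with $j\le J(k(z)+1)$. The simulation reads just these.

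Suppose it reads the label of a level-$j$ node $v$ while at $z$. Then $k(z)\ge(j+2)b-1$ and $v_j(z)=v$. There is a path from the root to $z$ through visited states. Consider its maximal final segment on which the depth is at least $(j+1)b$.

Adjacent states on this segment have the same $v_j$, by uniqueness. The segment meets each of the $b$ depths $(j+1)b,\dots,(j+2)b-1$. Charge one state at each of these depths to $v$. Different levels use disjoint depths, and different nodes at one level use states with different $v_j$. No state is charged twice. ∎

### A.4 Proof of Theorem 4.1

Let $T$ be the sampler's worst-case expected number of moves. We build a test for $\vartheta$ that knows the tree and may read labels.

The test simulates the sampler as in Lemma A.4. It aborts on entering a bad state, on exceeding $T/\delta_0$ moves, or on seeing answers that no instance could produce. It outputs $1$ exactly when the sampler returns a leaf with first symbol $1$. It reads at most $T/(\delta_0b)$ labels.

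When Assumption 3.1 holds, Markov's inequality and warmness bound the abort probability by $\delta_0+K\sum_{z\text{ bad}}\bar\mu(z)$. By Lemmas A.2 and A.3, the probabilities of output $1$ under the two signs differ by at least

$$\sigma/5-3\delta_0-o(1)\ge\sigma/10.$$

The tree has the same law under both signs. Each newly read label contributes KL divergence

$$\frac1L\log\frac{1+1/L}{1-1/L}\le\frac3{L^2}.$$

The chain rule and Pinsker's inequality give $2(\sigma/10)^2\le3T/(\delta_0bL^2)$. Hence $T\ge\sigma^3nL/60000$. ∎

## Appendix B. Averaging the Verifier Error

### B.1 Independent Tokens

Let $X_0,X_1,\dots$ be i.i.d. with law $p$ on a finite set. For each $r\ge1$, let $f_r$ be a symmetric function of $r$ arguments with $|f_r|\le1$. Define the random function

$$\Sigma_m(x)=\sum_{r=1}^mf_r(x,X_1,\dots,X_{r-1}),$$

and use the seminorm $\|F\|^2=\operatorname{Var}_{x\sim p}F(x)$.

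**Lemma B.1 (Second moment).** $\mathbb E\|\Sigma_m\|^2\le12m$.

*Proof.* The Hoeffding decomposition [15] writes

$$f_r(X_0,\dots,X_{r-1})=\sum_{A\subseteq\{0,\dots,r-1\}}\phi_{r,|A|}(X_A),$$

where each $\phi_{r,d}$ is symmetric and has mean zero in every argument. Terms with different index sets are orthogonal, also across different $r$. With $y_{r,d}=\|\phi_{r,d}\|_{L^2}$, we have $\sum_d\binom rdy_{r,d}^2\le1$.

Taking the variance over $X_0$ keeps the sets that contain $0$. Therefore

$$\mathbb E\|\Sigma_m\|^2\le\sum_{A\ni0}\Big(\sum_{r=1+\max A}^my_{r,|A|}\Big)^2.$$

The set $\{0\}$ contributes at most $(\sum_{r\le m}r^{-1/2})^2\le4m$.

For $d\ge2$ we follow the usual proof of Hardy's inequality. Put

$$a_j=\binom{j-2}{d-2},\qquad A_r=\sum_{j=d}^ra_j=\binom{r-1}{d-1},\qquad T_j=\sum_{r=j}^my_{r,d}.$$

The sets of size $d$ contribute $E_d=\sum_{j=d}^ma_jT_j^2$. Summation by parts and Cauchy–Schwarz give

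$$E_d=\sum_{r=d}^mA_r(T_r^2-T_{r+1}^2)\le2\sum_{r=d}^mA_ry_{r,d}T_r\le2\sqrt{E_d}\Big(\sum_{r=d}^m\frac{A_r^2}{a_r}y_{r,d}^2\Big)^{1/2}.$$

Since $A_r^2/a_r=\frac{r-1}{d-1}\binom{r-1}{d-1}\le2\binom rd$, we get $E_d\le8\sum_r\binom rdy_{r,d}^2$. Summing over $d\ge2$ gives at most $8m$. ∎

To pass to dependent tokens we need an exponential moment.

**Lemma B.2 (Exponential moment).** For every $b\ge1$, $\ \mathbb E\exp\big(\|\Sigma_b\|^2/(14000\,b)\big)\le9$.

*Proof.* Let $\mathcal F_m$ be generated by $X_1,\dots,X_m$. Fixing some arguments of a symmetric function leaves it symmetric in the rest. So Lemma B.1 gives

$$\mathbb E\big[\|\Sigma_{m+l}-\Sigma_m\|^2\mid\mathcal F_m\big]\le12l\qquad\text{for all }m,l\ge0.\tag{5}$$

Fix an integer $1\le k\le b$ and let $l=\lceil b/k\rceil\le2b/k$. Divide time into stages. A stage ends when $\Sigma$ first gets to distance at least $40\sqrt l$ from its value at the start of the stage. Increments have seminorm at most $1$, so a stage moves $\Sigma$ by at most $41\sqrt l$.

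Call a stage *short* if it lasts at most $l$ steps. If a short stage runs from $m$ to $m'$, then $\Sigma_{m+l}$ is at distance at least $20\sqrt l$ from $\Sigma_m$ or from $\Sigma_{m'}$. Apply (5) and Markov's inequality at these two stopping times. Given the past, a stage is short with probability at most $24/400<1/16$.

If $\|\Sigma_b\|>82k\sqrt l$, then at least $2k$ stages finish by time $b$. Since $kl\ge b$, at least $k$ of the first $2k$ are short. Hence

$$\mathbb P\big[\|\Sigma_b\|^2>14000\,kb\big]\le\binom{2k}k16^{-k}\le4^{-k}.$$

For $k>b$ the event is empty, because $\|\Sigma_b\|\le b$. The exponential moment is thus at most $\sum_{k\ge0}e^{k+1}4^{-k}<9$. ∎

### B.2 Proof of Proposition 4.1

Let $\ell(z)=\log(\widehat V(z)/V^\star(z))$ when $\pi^\star(z)>0$. Set $\ell=0$ on every other collection of tokens, including those that repeat a position. Then $|\ell|\le\alpha$, $\ \ell$ vanishes on leaves, and

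$$g_t(x)=p_t(x)\,e^{\ell(z_t+x)-\ell(z_t)}.\tag{6}$$

Write the unnormalized proposal of Definition 4.1 as $p_te^{\psi_t}$. Then $|\psi_t|\le6\alpha$, so $|\Delta_t|\le12\alpha$. By Taylor's theorem,

$$d_t=\log\mathbb E_{p_t}e^{\psi_t-\mathbb E_{p_t}\psi_t}\le C\operatorname{Var}_{p_t}\psi_t\le C.$$

This settles the case $D=n$, so assume $\log(nq)<n$.

**Isolating the averaged error.** Fix $t\ge t_0+b-1$ and put $u=t-b+1$. Define

$$e_t(x)=\frac1b\sum_{s=u}^t\ell(z_s+x).$$

By (6), $\log(g_s/g_t)=\log(p_s/p_t)+\zeta_s$ on the support of $p_t$, where

$$\zeta_s(x)=\ell(z_s+x)-\ell(z_s)-\ell(z_t+x)+\ell(z_t)\in[-4\alpha,4\alpha].$$

Clipping is $1$-Lipschitz and fixes $\zeta_s$. So the clipped value is $\zeta_s+r_s$, with

$$|r_s|\le\min\{|\log(p_s/p_t)|,8\alpha\}\le C\big|\sqrt{p_s/p_t}-1\big|.$$

The terms $\ell(z_t+x)$ from $g_t$ and from the $\zeta_s$ cancel. Thus $\psi_t=e_t+\frac1b\sum_sr_s$, up to a constant independent of $x$.

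Now use $\sum_x(\sqrt{p_s}-\sqrt{p_t})^2\le\mathrm{KL}(p_t\|p_s)$ to bound each $r_s$. Use $p_t\le2p_u+2(\sqrt{p_t}-\sqrt{p_u})^2$ to change the law in the variance of $e_t$. We obtain

$$d_t\le C\Big(\operatorname{Var}_{p_u}e_t+\mathrm{KL}(p_t\|p_u)+\frac1b\sum_{s=u}^t\mathrm{KL}(p_t\|p_s)\Big).\tag{7}$$

**Paying for dependence.** Work under $\Pi(\cdot\mid h)$. The remaining tokens $X_{t_0+1},\dots,X_n$ are exchangeable. Hence the conditional entropies $\mathsf H_s=H(X_{s+1}\mid X_1,\dots,X_s)$ are nonincreasing for $s\ge t_0$, and they lie in $[0,\log(nq)]$.

Given the first $s$ tokens, every later token has law $p_s$. Therefore, for $u\le s\le t$,

$$\mathbb E\,\mathrm{KL}(p_t\|p_s)=\mathsf H_s-\mathsf H_t\le\mathsf H_u-\mathsf H_t.$$

Likewise, let $P$ be the law of $(X_{u+1},\dots,X_t)$ given the first $u$ tokens, and let $P'=p_u^{\otimes(b-1)}$. Then

$$\mathbb E\,\mathrm{KL}(P\|P')=\sum_{s=u}^{t-1}(\mathsf H_u-\mathsf H_s)\le b(\mathsf H_u-\mathsf H_t).$$

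Apply Lemma B.2 with $p=p_u$ and $f_r(x_0,\dots,x_{r-1})=\ell(z_u+x_0+\dots+x_{r-1})/\alpha$. In this notation $e_t=\alpha\Sigma_b/b$. The entropy inequality $\mathbb E_PF\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^F$, with $F=\|\Sigma_b\|^2/(14000\,b)$, gives

$$\mathbb E\operatorname{Var}_{p_u}e_t\le C(1/b+\mathsf H_u-\mathsf H_t).$$

By (7), $\mathbb E\,d_t\le C(1/b+\mathsf H_{t-b+1}-\mathsf H_t)$. The entropy differences telescope to at most $b\log(nq)$, and the first $b-1$ steps contribute at most $Cb$. The total is at most $C(n/b+b\log(nq))\le CD$. ∎

## Appendix C. AOAR-VGB-Memory

### C.1 Proof of Theorem 4.2

By (6) and Proposition 4.1, $g_t/\nu_t\in[\kappa^{-14},\kappa^{14}]$. Hence $c\le m\le C$ and $1\le\Gamma'w'\le C$, so every step is well defined. The weight of a call is a function of its history, and the stack has finitely many possible states.

Rounding preserves expected weight. By induction, the expected total weight of the calls with history $(x_1,\dots,x_t)$ in one excursion is

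$$\prod_{s<t}g_s(x_{s+1})=\frac{(n-t)!}{n!}\cdot\frac{\widehat U(z_t)}{\widehat U(\varnothing)}.$$

A state $z$ of depth $k$ has $k!$ histories. So the expected number of crossings from $z$ to $z+x$ is

$$\Gamma'\,\frac{k!\,(n-k-1)!}{n!}\cdot\frac{\widehat U(z+x)}{\widehat U(\varnothing)}=\frac{\Gamma'}{n\widehat U(\varnothing)}\,f(z,z+x).$$

Each crossing is matched by a reverse crossing. The chain regenerates between excursions, so its stationary flows are proportional to these expectations. They therefore equal the flows of AOAR-VGB, and the projected stationary law is $\mu$.

By (1) and $\widehat U(\varnothing)\ge Z/\kappa$,

$$\mathbb E[\text{visits to }z\text{ in one excursion}]\le C\bar\mu(z).\tag{8}$$

The expected length of an excursion is thus at most $Cn$. The regeneration state then has stationary mass at least $c/n\ge n^{-2}$, as Definition 3.2 requires. ∎

### C.2 The Weight of an Excursion

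For the analysis, give a call with history $h$ of length $t$ and weight $w$ the *corrected weight*

$$\omega(h)=w\,e^{\ell(\varnothing)-\ell(z_t)}\in[c,C].$$

By (6), $m\,\omega(hx)=\omega(h)e^{\Delta_t(x)}$. Consequently, the descendants of this call that have history $h'$ carry expected total corrected weight

$$\omega(h)\,\Pi(h'\mid h).\tag{9}$$

For $t<n$, let $S=N\omega(hx)$, so that $\mathbb ES=\omega(h)$. Define

$$v(h)=\operatorname{Var}S+\mathbb P[N\ge2].$$

Let $Q(h)=v(h)+\mathbb E[N\,Q(hx)]$, with $Q=0$ at leaves. This is the expected sum of $v$ over the call and its non-leaf descendants.

**Lemma C.1 (Branching is rare).** $Q(h)\le CD$ for every history $h$.

*Proof.* Since $\Delta_t$ is bounded,

$$d_t=\mathbb E_{p_t}[\Delta_t+e^{-\Delta_t}-1]\ge c\,\mathbb E_{p_t}\Delta_t^2.$$

Continue $h$ according to $\Pi$. Let $\eta_t$ be the logarithm of the corrected weight, and let $m_t$ be the value of $m$ at step $t$. Then $\eta_t+\Delta_t=\eta_{t+1}+\log m_t$.

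If $m_t>1$, the new weight is $\Gamma$, so $\eta_{t+1}\ge\log\Gamma-2\alpha=1$. Similarly, $m_t<1$ implies $\eta_{t+1}\le-1$. In all cases,

$$\eta_{t+1}^2+2|\log m_t|\le(\eta_t+\Delta_t)^2.$$

The conditional expectation of the right side is at most $\eta_t^2+Cd_t$. Telescoping and Proposition 4.1 give $\sum_t\mathbb E_\Pi[\,|\log m_t|\mid h]\le CD$.

Given $x$, both $\operatorname{Var}N$ and $\mathbb P[N\ge2]$ are at most $|m-1|\le C|\log m|$. Also $\mathbb E[S\mid x]=\omega e^{\Delta_t(x)}$ and $\nu_t\le Cp_t$. The law of total variance gives

$$v\le C\big(d_t+\mathbb E_{p_t}|\log m_t|\big).$$

By (9), the expected number of descendants with history $h'$ is at most $C\,\Pi(h'\mid h)$. Summing over $h'$ proves the lemma. ∎

Let $M$ be the total corrected weight recorded in one excursion. By (9), $\mathbb EM=1$.

**Lemma C.2 (Exponential tail).** There is $\theta=c/D$ such that $\mathbb E[M\,\mathbf 1\{\theta M>u\}]\le4ue^{-u}$ for every $u\ge2$.

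*Proof.* Let $\overline Q=CD\ge1$ be the bound from Lemma C.1. Put $\theta=1/(A\overline Q)$, where $A\ge1$ is chosen below. Let $M_h$ be the corrected weight recorded under one call with history $h$. We prove by backward induction that

$$\mathbb Ee^{\theta M_h}\le e^{\theta\omega(h)}+A\theta^2Q(h).\tag{10}$$

At leaves this is an equality. Otherwise condition on $x$ and $N$, and put $\varepsilon=A\theta^2Q(hx)\le\theta\le1$. The recursive calls are independent, so the conditional expectation is at most

$$\big(e^{\theta\omega(hx)}+\varepsilon\big)^N\le e^{\theta S}+N\varepsilon+C\theta^2\,\mathbf 1\{N\ge2\}.$$

This is the mean value theorem, with $N$ and $\omega$ bounded. Taylor's theorem also gives $\mathbb Ee^{\theta S}\le e^{\theta\omega(h)}+C\theta^2\operatorname{Var}S$. Neither constant depends on $A$. Taking $A$ at least as large as both proves (10).

At the root $\omega=1$, so (10) gives $\mathbb E[e^{\theta M}-1-\theta M]\le2\theta$. For $y\ge u\ge2$ we have $y\le2ue^{-u}(e^y-1-y)$. Apply this with $y=\theta M$. ∎

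### C.3 Proof of Theorem 4.3

Take $u=2\log(4/\delta)$, so that $4ue^{-u}\le\delta$, and set $\overline W=\kappa u/\theta$. Since $\ell$ vanishes on leaves, $W=Me^{-\ell(\varnothing)}$. Thus $W>\overline W$ implies $\theta M>u$.

Let $M(y)$ be the corrected weight recorded at the leaf $y$. By (9), $\mathbb EM(y)=\pi^\star(y)$. One excursion leads to stopping with output $y$ with probability $e^{-\ell(\varnothing)}r(y)/\overline W$, where

$$r(y)=\mathbb E\left[M(y)\,\frac{\overline W}{\max\{W,\overline W\}}\right]\le\pi^\star(y).$$

By Lemma C.2, $\sum_yr(y)\ge1-\delta$. The output law is $r$ normalized, so its total variation distance from $\pi^\star$ is at most $\sum_y(\pi^\star(y)-r(y))\le\delta$.

Each excursion leads to stopping with probability at least $1/(2\kappa\overline W)$. The expected number of excursions is therefore at most $CD\log(1/\delta)$. By Wald's identity and (8), each state $z$ receives at most $CD\log(1/\delta)\,\bar\mu(z)$ visits in expectation. This proves warmness. Summing over $z$, with $\sum_z\bar\mu(z)=n+1$, bounds the expected number of moves. ∎
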